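# Step Sizes and Smoothing in the Minimization of Ruin Probabilities: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A ruin probability can be minimized by stochastic quasigradients of a problem in which the initial capital is randomly perturbed. We determine how fast the size $\epsilon_k$ of this perturbation may decrease relative to the step $\rho_k$. We consider finite horizons, reserves with bounded densities and bounded equicontinuous gradients, gradient consistent smoothing by a compactly supported Lipschitz kernel, and monotone schedules satisfying a mild decay condition. If $\rho_k/\epsilon_k^2\to0$, the convergence theorem of Ermoliev and Norkin holds without its summability condition. If this ratio stays away from zero, there is an infinitely differentiable reserve in two variables for which the procedure fails. Its ruin probability has a single stationary point. Yet, with probability as close to one as desired, iterates started in an outer annulus approach a circle of nonstationary points and rotate along it forever. Thus for $\rho_k=k^{-a}$, $\epsilon_k=k^{-b}$, $0<b<a\le1$, convergence is guaranteed exactly when $b<a/2$. Without equicontinuity the same failure occurs for every schedule considered, so the theorem is not valid as originally stated.

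## 1 Introduction

Decisions exposed to catastrophic risks are often judged by the probability of one unfavorable event, such as the ruin of an insurer. The integrand of this risk function is an indicator, and its sample gradients carry no information. Ermoliev and Norkin [7] proposed to smooth it over the initial capital, instead of over the decision variables as in [8], and to remove the smoothing gradually during the optimization.

Let $R_t(x,\omega)$, $t=1,\dots,T$, be the reserves under a decision $x$ from a convex compact set $X\subset\mathbb R^n$. Put $R=\min_tR_t$ and
$$U(x,y)=\mathbf P\{R(x)+y<0\},\qquad U(x)=U(x,0).$$
Let $\eta$ be independent of $\omega$, with distribution function $\mathcal F$ and density $K$. The smoothed ruin probability and its stochastic quasigradient are
$$U_\epsilon(x)=\mathbf E_\eta U(x,\epsilon\eta)=\mathbf E\mathcal F(-R(x)/\epsilon),\qquad \xi_\epsilon(x,\omega)=-\frac1\epsilon K\Big(-\frac{R(x)}\epsilon\Big)\nabla R_{t^*}(x),\tag{1}$$
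where $t^*$ is the first index attaining the minimum. With independent scenarios $\omega^k$, the stochastic quasigradient (SQG) procedure is
$$x^{k+1}=\Pi_X(x^k-\rho_k\xi^k),\qquad \xi^k=\xi_{\epsilon_k}(x^k,\omega^k),\qquad k\ge1.\tag{2}$$
Let $X^*=\{x\in X:0\in\partial U(x)+N_X(x)\}$ be the set of Clarke stationary points. We say that the procedure *converges* if, from every starting point, almost surely:

(a) the cluster points of $\{x^k\}$ at which $U$ is smallest belong to $X^*$;

(b) if $U(X^*)$ contains no interval, then $U(x^k)$ has a limit and all cluster points belong to $X^*$.

Theorem 6.1 of [7] asserts convergence when a Lipschitz function $U$ is uniformly approximated by generalized differentiable (e.g., continuously differentiable) functions $U_\epsilon$ with consistent subgradients, and $\epsilon^2\mathbf E\|\xi_\epsilon\|^2$ is bounded. There $\epsilon_k$ is kept constant on blocks of iterations, $\rho_k,\epsilon_k\to0$, $\sum\rho_k=\infty$, and
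$$\sum_k(\rho_k/\epsilon_k)^2<\infty.\tag{3}$$

Condition (3) looks wasteful. For reserves with bounded densities, $\xi_\epsilon$ is nonzero only with probability $O(\epsilon)$, so its variance is $O(1/\epsilon)$; compare [1]. The usual requirement that squared steps times variances be summable would then read
$$\sum_k\rho_k^2/\epsilon_k<\infty.\tag{4}$$
A requirement of this kind is used in [15], where the smoothed gradients converge uniformly. We show that (4) does not suffice in the setting of [7]. For reserves with equicontinuous gradients the deciding quantity is $\rho_k/\epsilon_k^2$.

**Example 1.1** (Power schedules). Let $\rho_k=k^{-a}$, $\epsilon_k=k^{-b}$, $0<b<a\le1$. Condition (3) means $b<a-1/2$, and (4) means $b<2a-1$. Under Assumptions A and E below, the exact range of guaranteed convergence is $b<a/2$. So (3) can be relaxed for every $a<1$, but for $\rho_k=1/k$ its exponent cannot be improved.

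The reason is as follows. A nonzero update has length of order $\rho/\epsilon$, and oscillations of the density of $R$ survive the smoothing if their wavelength is much larger than $\epsilon$. When $\rho\gg\epsilon^2$, the mean and the variance of $\xi_\epsilon$ can therefore oscillate on a scale comparable with one update, although the reserve is smooth. The iterates linger where the variance is small and follow a biased average of the gradient. Transport by state-dependent noise is known in physics from Büttiker [2] and Landauer [10], and we borrow this mechanism.

The closest counterexample we know is due to Daniilidis and Drusvyatskiy [4]. They give a Lipschitz function on $\mathbb R^4$ for which the deterministic subgradient method has no stationary cluster point, using a specially chosen subgradient selection and starting point. In our examples the objective is differentiable, the starting points fill an annulus, and the directions are the prescribed estimates (1). For path-differentiable functions this total failure is excluded under the standard noise conditions (cf. [6]), although other pathologies remain [14]. The recent stochastic examples [11], [12] concern attraction to stationary points that are not minima.

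Section 2 collects assumptions and fluctuation bounds. Section 3 proves convergence below the threshold by adapting the Moreau envelope argument of Davis and Drusvyatskiy [5]. Section 4 constructs two reserves whose noise builds barriers against descent. Section 5 shows that the procedure cycles on them. It also shows that a sequence $\{\epsilon_k\}$ admits suitable steps exactly when $\sum\epsilon_k^2=\infty$, and that Theorem 6.1 of [7] needs an additional assumption.

## 2 Smoothed risk process

### 2.1 Assumptions

Throughout, $K$ is a fixed Lipschitz density on $\mathbb R$ vanishing outside $[-1,1]$. The reserves are measurable in $\omega$ and are defined for $x$ in an open convex neighborhood of $X$.

**Assumption A.** *For some constant $L$:*

*(i) the functions $R_t(\cdot,\omega)$ are continuously differentiable and $\|\nabla R_t(x,\omega)\|\le L$;*

*(ii) $\mathbf P\{|R_t(x)-c|\le\delta\}\le L\delta$ for all $x,t,c$ and $\delta>0$;*

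*(iii) as $x'\to x\in X$ and $\epsilon\to0$, all cluster points of elements of $\partial U_\epsilon(x')$ belong to $\partial U(x)$.*

Parts (ii) and (iii) are Assumption P(ii) and condition (31) of [7]. There (iii) is derived from *regularity in $x$*. This means that Clarke's derivatives of $U(x,y)$ in directions $(l,0)$ coincide with its partial Clarke derivatives in $x$. Our examples will have this property at $y=0$.

**Assumption E.** *There is a nondecreasing function $\varpi$ with $\varpi(0+)=0$ such that $\|\nabla R_t(x,\omega)-\nabla R_t(z,\omega)\|\le\varpi(\|x-z\|)$ for all $t,x,z,\omega$.*

**Assumption S.** *The positive sequences $\rho_k,\epsilon_k$ are nonincreasing and tend to zero, $\sum\rho_k=\infty$, and for some $C,\sigma>0$*
$$h_k:=\rho_k/\epsilon_k\le C\min\{\rho_k,1/k\}^\sigma .$$

By A(ii), $\mathbf P\{|R(x)-c|\le\delta\}\le TL\delta$. Hence, for some $B$,
$$\|\xi_\epsilon\|\le B/\epsilon,\qquad\mathbf E\|\xi_\epsilon\|\le B,\qquad\mathbf E\|\xi_\epsilon\|^2\le B^2/\epsilon.\tag{5}$$
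It also follows that $U(x,y)$ is Lipschitz. So the functions $U_\epsilon$ have a common Lipschitz constant $L_1$, and $|U_\epsilon-U_{\epsilon'}|\le C|\epsilon-\epsilon'|$, where $U_0=U$. Here and below $C$ denotes constants which may change from line to line.

### 2.2 Fluctuations

Write $\mathbf E_k$ for expectation given $\omega^1,\dots,\omega^{k-1}$, and put $\tau(l,N)=\sum_{k=l}^{N-1}\rho_k$. Variables $D_k$ below are determined by $\omega^1,\dots,\omega^k$. The following bound is standard.

**Proposition 2.1** (Motion against a drift). *Let $\pi_k\ge0$ be determined by $\omega^1,\dots,\omega^{k-1}$. Suppose that for positive constants $M,c_0$ and all $k\ge l$*
$$|D_k|\le M,\qquad \mathbf E_kD_k^2\le M\pi_k,\qquad\mathbf E_kD_k\ge c_0\pi_k.$$
*Then $\sum_{k=l}^ND_k\le-w$ for some $N$ with probability at most $\exp(-\min\{1,c_0\}w/M)$.*

**Proof.** Put $\lambda=\min\{1,c_0\}/M$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
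$$\mathbf E_ke^{-\lambda D_k}\le1-\lambda c_0\pi_k+\lambda^2M\pi_k\le1.$$
Apply the maximal inequality to the nonnegative supermartingale $\exp(-\lambda\sum D_k)$. □

**Corollary 2.1** (Averaging). *Let Assumptions A and S hold and $|D_k|\le C\rho_k\|\xi^k\|$. Then a.s., for every $\delta>0$, all sufficiently large $l$ and all $N>l$,*
$$\Big|\sum_{k=l}^{N-1}(D_k-\mathbf E_kD_k)\Big|\le\delta\,(1+\tau(l,N)).$$

**Proof.** By (5), Proposition 2.1 applies to $\delta\rho_k\pm(D_k-\mathbf E_kD_k)$ with $\pi_k=\rho_k$, $c_0=w=\delta$ and $M=Cl^{-\sigma}$. The resulting probabilities are summable in $l$. Use the Borel–Cantelli lemma for $\delta=1,1/2,1/3,\dots$ □

## 3 Convergence of the procedure

**Proposition 3.1** (Lower estimate). *Under Assumptions A and E there is $C_1$ such that, for $x,z\in X$ with $d=\|z-x\|\le\epsilon$,*
$$U_\epsilon(z)\ge U_\epsilon(x)+\langle\mathbf E\xi_\epsilon(x),z-x\rangle-C_1\big(d^2/\epsilon+d\,\varpi(\epsilon)\big).$$

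**Proof.** We may assume $\varpi\le2L$. Take $t^*$ at the point $x$. Then $R(z)\le R_{t^*}(z)\le R(x)+\Delta$, where
$$\Delta=\langle\nabla R_{t^*}(x),z-x\rangle+d\,\varpi(\epsilon),\qquad|\Delta|\le3Ld.$$
Since $\mathcal F$ is nondecreasing and $K$ is Lipschitz and vanishes outside $[-1,1]$,
$$\mathcal F\Big(-\frac{R(z)}\epsilon\Big)\ge\mathcal F\Big(-\frac{R(x)}\epsilon\Big)-K\Big(-\frac{R(x)}\epsilon\Big)\frac\Delta\epsilon-C\frac{d^2}{\epsilon^2}I\{|R(x)|\le(1+3L)\epsilon\}.$$
Take expectations and use A(ii). □

**Theorem 3.1** (Convergence below the threshold). *Let Assumptions A, E and S hold, and let*
$$\lim_{l\to\infty}\ \sup_{N>l}\ \frac{\sum_{k=l}^{N-1}h_k^2}{1+\tau(l,N)}=0.\tag{6}$$
*Then procedure (2) converges. Condition (6) holds if $\rho_k/\epsilon_k^2\to0$, and also under (3).*

**Proof.** The last sentence is clear, since $h_k^2=\rho_k\cdot\rho_k/\epsilon_k^2$. Put $\mu_k=\epsilon_k\min\{1/(2L_1),1/(4C_1)\}$ and
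$$\Phi_k(x)=\min_{z\in X}\Big\{U_{\epsilon_k}(z)+\frac{\|z-x\|^2}{2\mu_k}\Big\},\qquad x\in X.$$
Every minimizer $z$ satisfies $\|z-x\|\le2L_1\mu_k\le\epsilon_k$, so $|\Phi_k-U|\le C\epsilon_k$. The trial point $\Pi_X(z+x'-x)$ for $\Phi_k(x')$ shows that $\Phi_k$ is $L_1$-Lipschitz. The trial point $x+(\mu_{k+1}/\mu_k)(z-x)$ shows that $\Phi_{k+1}\le\Phi_k+C(\epsilon_k-\epsilon_{k+1})$.

Let $z^k$ be a minimizer for $x^k$. Then
$$v^k:=(x^k-z^k)/\mu_k\in\partial U_{\epsilon_k}(z^k)+N_X(z^k),\qquad\|v^k\|\le2L_1.\tag{7}$$
We have $U_{\epsilon_k}(x^k)-U_{\epsilon_k}(z^k)\ge\mu_k\|v^k\|^2/2$. Therefore Proposition 3.1 gives
$$\langle\mathbf E_k\xi^k,v^k\rangle\ge\|v^k\|^2/4-C\varpi(\epsilon_k).$$
Put $D_k=\Phi_k(x^{k+1})-\Phi_k(x^k)$. Using $z^k$ as a trial point for $x^{k+1}$, we get $D_k\le-\rho_k\langle v^k,\xi^k\rangle+\rho_k^2\|\xi^k\|^2/(2\mu_k)$. By (5),
$$\mathbf E_kD_k\le-\rho_k\|v^k\|^2/4+C\rho_k\varpi(\epsilon_k)+Ch_k^2.$$
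Apply Corollary 2.1 to $D_k$ and to $\|x^{k+1}-x^k\|$, and use (6). Almost surely, for every $\delta\in(0,1)$, all large $l$ and all $N>l$,
$$U(x^N)-U(x^l)\le-\frac14\sum_{k=l}^{N-1}\rho_k\|v^k\|^2+\delta(1+\tau(l,N)),\tag{8}$$
$$\|x^N-x^l\|\le\delta+(B+1)\tau(l,N).\tag{9}$$

The rest follows the pattern of [13]. If $Y\subset X$ is compact and disjoint from $X^*$, there is $s>0$ such that $\|v^k\|\ge s$ for all large $k$ with $x^k\in Y$. Otherwise (7), A(iii) and the closedness of $N_X(\cdot)$ would give a point of $X^*$ in $Y$.

Suppose that a cluster point $\bar x\notin X^*$ has $U(\bar x)=\liminf U(x^k)$. Let $Y$ be a closed neighborhood of $\bar x$ in $X$ disjoint from the closed set $X^*$. By (9) there is $\tau_0>0$ with the following property. If $l$ is large, $x^l$ is close to $\bar x$, and $N$ is the first index with $\tau(l,N)\ge\tau_0$, then $x^l,\dots,x^N\in Y$. Now (8) gives $U(x^N)\le U(x^l)-s^2\tau_0/8$, which contradicts the choice of $\bar x$. This proves (a).

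Suppose that the compact set $U(X^*)$ contains no interval and $U(x^k)$ has no limit. Choose a nondegenerate interval $[c_1,c_2]$ strictly between the lower and upper limits and disjoint from $U(X^*)$. Put $Y=\{x\in X:c_1\le U(x)\le c_2\}$. Since $\|x^{k+1}-x^k\|\to0$, there are arbitrarily large $l<N$ with $x^l,\dots,x^{N-1}\in Y$ and $U(x^N)-U(x^l)\ge(c_2-c_1)/2$. This contradicts (8) for small $\delta$. So $U(x^k)$ has a limit, and (b) follows from (a). □

## 4 Examples

From now on $T=1$, $X=\{x\in\mathbb R^2:\|x\|\le2\}$, and reserves are defined for $\|x\|<9/4$. Let $(r,\varphi)$ be polar coordinates with unit vectors $e_r,e_\varphi$. Put
$$\psi=\varphi+\ln r\pmod{2\pi},\qquad\nabla\psi=(e_r+e_\varphi)/r,\qquad e^*=e_r-e_\varphi .$$
Thus $e^*$ is orthogonal to $\nabla\psi$.

The construction has three parameters, chosen in this order: a small number $\nu$ depending only on $K$, a large integer $j_0$, and a small probability $p$. *Constants in $O(\cdot)$ depend only on $K$*, unless stated otherwise.

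### 4.1 Drift produced by noise

Let $S(\lambda)$ be a positive smooth function, depending only on $K$, which is a strictly increasing function of $\cos\lambda$. Pairing $\lambda$ with $\lambda+\pi$ shows that
$$c_S:=-\int_0^{2\pi}\frac{\cos\lambda}{S(\lambda)}\,d\lambda\Big/\int_0^{2\pi}\frac{d\lambda}{S(\lambda)}>0.$$
Since $(\cos\lambda+c_S)/S(\lambda)$ has mean zero, there is a smooth $2\pi$-periodic function $\Theta$ with
$$\tfrac12S(\lambda)\Theta''(\lambda)=\cos\lambda+c_S.\tag{10}$$
We use it to build a perturbed test function in the sense of [9].

**Proposition 4.1** (Outward drift). *Let $1\le\|x\|\le1+\nu$ and $h=\rho/\epsilon\le\nu^3$, and let the integer $m$ satisfy $mh=\nu+O(\nu^2)$. Let $\xi$ be a random vector with $\|\xi\|=O(1/\epsilon)$, $\mathbf E\|\xi\|=O(p)$ and*
$$\mathbf E\xi=p\big[\nu^2\cos(m\psi)\nabla\psi+O(\nu^3)\big],\qquad\epsilon\,\mathbf E\langle\xi,\nabla\psi\rangle^2=p\big[S(m\psi)+O(\nu)\big],\tag{11}$$
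*where $\psi=\psi(x)$. Then the function $Z=r+(\nu/m)\Theta(m\psi)$ satisfies*
$$\mathbf EZ(x-\rho\xi)-Z(x)=p\rho\nu^2\,[c_S+O(\nu)].$$

**Proof.** Near the unit circle,
$$\nabla Z=e_r+\nu\Theta'(m\psi)\nabla\psi,\qquad\nabla^2Z=\nu m\Theta''(m\psi)\nabla\psi\nabla\psi^{\top}+O(1),\qquad\nabla^3Z=O(\nu m^2).$$
Apply Taylor's formula. The first-order term has expectation $p\rho\nu^2[-\cos m\psi+O(\nu)]$. By (10), the second-order term has expectation
$$\tfrac12p\rho\,\nu mh\,\Theta''(m\psi)[S(m\psi)+O(\nu)]+O(p\rho h)=p\rho\nu^2[\cos m\psi+c_S+O(\nu)].$$
Since $\mathbf E\|\xi\|^3=O(p/\epsilon^2)$, the remainder is $O(p\rho\nu m^2h^2)=O(p\rho\nu^3)$. □

### 4.2 Windows and rings

Fix a schedule satisfying Assumption S. Put $k_1=1$. Let $k_{j+1}$ be the first $k>k_j$ with $\rho_k<\rho_{k_j}/(1+\nu)$ or $\epsilon_k<\epsilon_{k_j}/(1+\nu)$. The iterations $k_j\le k<k_{j+1}$ form *window* $j$. With $H_j=h_{k_j}$, we have $(1+\nu)^{-1}\le h_k/H_j\le1+\nu$ in this window.

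The products $\rho_{k_j}\epsilon_{k_j}$ decrease at least geometrically. So does $\rho_{k_j}^2=H_j\rho_{k_j}\epsilon_{k_j}$, up to a constant factor. Assumption S therefore gives, with $C$ and $q_0<1$ depending on the schedule and $\nu$,
$$H_j\le Cq_0^{\,j},\qquad k_{j+1}\le CH_j^{-1/\sigma}.\tag{12}$$
Put $w_j=j^{-2}$, and let $m_j$ be a multiple of 4 with $|m_j-\nu/H_j|\le2$. By (12), $m_jw_j^l\to\infty$ for every $l$.

We treat two cases in parallel.

* **Case I.** We suppose that the sum of those $\rho_k$ for which $\rho_k<4\nu^{-2}\epsilon_k^2$ is finite. Window $j$ is called *active* if $\epsilon_{k_j}\le\nu^2H_j$, and *idle* otherwise.
* **Case II.** Nothing beyond Assumption S is supposed, and all windows are active.

Put $\tau_j=\tau(k_j,k_{j+1})$ for idle windows and $\tau_j=0$ for active ones. In an idle window $\rho_k<4\nu^{-2}\epsilon_k^2$, so $\sum\tau_j<\infty$. Define
$$r_j=1+\sum_{i\ge j}(6w_i+\tau_i).$$
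We take $j_0$ so large that for $j\ge j_0$
$$r_j\le1+\nu,\qquad\epsilon_{k_j}\le\nu,\qquad H_j\le\nu^3/2,\qquad1/(m_jw_j)\le\nu^4.\tag{13}$$

For $j\ge j_0$, *layer* $j$ is the annulus $r_{j+1}\le r\le r_j$. It contains two rings:

* the *auxiliary ring* $r_{j+1}\le r\le r_{j+1}+3w_j$, on which $(\alpha,\beta)=(0,1/2)$;
* the *barrier ring* $r_{j+1}+3w_j\le r\le r_{j+1}+6w_j$, on which $(\alpha,\beta)=(1/4,\kappa\nu^2)$.

Here $\kappa=\pi$ in Case I and $\kappa=4$ in Case II, so $\alpha+\beta\le1/2$ for small $\nu$. In layer $j$ we write $m=m_j$. The middle third of a ring is its *core*.

Let $\chi(r)\in[0,1]$ vanish off the rings. On each ring let it be a rescaled copy of one smooth bump function, supported inside the ring and equal to 1 on the core. The auxiliary rings serve only to ensure regularity and A(iii).

### 4.3 Oscillating reserves

**Proposition 4.2** (Oscillating reserve). *In both cases there is a random function $Q(x)$ with the following properties, where $V(x,y)=\mathbf P\{Q(x)+y<0\}$.*

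*(i) Every realization is infinitely differentiable, $\|\nabla Q\|=O(1)$, and $Q(x)$ has a density bounded by 1. In Case I the derivatives of each order are bounded uniformly in $x$ and $\omega$.*

*(ii) $V(x,0)=\dfrac12+\dfrac{\beta\chi(r)}{\kappa m}\sin m\psi$.*

*(iii) For $r\ne1$ and $|y|\le1/4$, the gradient $\nabla_xV$ is continuous in $(x,y)$. It vanishes off the rings, and in layer $j$*
$$\nabla_xV=q(x,y)\nabla\psi+O\big(1/(m_jw_j)\big),\qquad|q(x,y)|\le1/(2\kappa).$$

*(iv) Let $k$ belong to an active window $j\ge j_0$, let $\epsilon=\epsilon_k$, and let $x$ lie in the barrier core of layer $j$. Then, for a function $S$ as in Section 4.1 and all $|y|\le\epsilon$,*
$$\nabla_xV(x,y)=\nu^2\cos(m\psi)\nabla\psi+O(\nu^3),$$
$$\epsilon^{-1}\mathbf E\big[K(-Q/\epsilon)^2\langle\nabla Q,\nabla\psi\rangle^2\big]=S(m\psi)+O(\nu).\tag{14}$$

The proof consists of the next two examples.

**Example 4.1** (Case I). Let $\gamma$ and $s$ be independent and uniform on $[-1,1]$ and $[0,2\pi]$, and put $A=\sqrt{1-\gamma^2}$. Define $u=u(x,s)$ by
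$$G(x,u):=u+\frac{\chi(r)}m\sin(mu)\,[\alpha-\beta\sin(u-\psi)]=s.$$
Since $3/8\le\partial_uG\le13/8$ and $G(x,u+2\pi)=G(x,u)+2\pi$, the solution is unique. Modulo $2\pi$ it has density $\partial_uG/(2\pi)$. Let $\zeta(r)$ be smooth, equal to 0 for $r\le1/4$ and to $\pi/2$ for $r\ge1/2$. Put
$$Q=A\sin\zeta(r)\cos(u-\psi)+\gamma\cos\zeta(r).$$

*Property (i).* The variable $Q$ is the scalar product of $(A\cos u,A\sin u,\gamma)$ with a unit vector. If $u$ is uniform, this point is uniform on the sphere, and $Q$ is uniform on $[-1,1]$ by Archimedes' theorem. This is the situation off the rings. In general the density of $Q$ is at most $13/16$.

The quantity $\Xi=m(u-s)$ solves
$$\Xi+\chi\sin(ms+\Xi)\,[\alpha-\beta\sin(s-\psi+\Xi/m)]=0.$$
By the implicit function theorem, $\Xi$ is a smooth function of $\chi$, $ms$, $s-\psi$, $1/m$, $\alpha$, $\beta$. These parameters range over a compact set, with angles taken modulo $2\pi$. Hence in layer $j$ the $x$-derivatives of $u-s$ of order $l$ are at most $C_l/(m_jw_j^l)$, which tends to zero. The contributions of the rings have disjoint supports, so their sum converges in every $C^l$ norm, uniformly in $s$. This proves (i).

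*Properties (ii) and (iii).* On the rings $Q=A\cos(u-\psi)$. Let $\vartheta=\arccos(-y/A)$, with the argument truncated to $[-1,1]$. Given $\gamma$, the event $Q+y<0$ has probability
$$[G(x,\psi+2\pi-\vartheta)-G(x,\psi+\vartheta)]/(2\pi).$$
Therefore
$$V(x,y)=\frac{1-y}2+\frac{\chi(r)}{\pi m}\mathbf E_\gamma\big[\beta\sin\vartheta\cos m\vartheta\,\sin m\psi-\alpha\sin m\vartheta\,\cos m\psi\big].\tag{15}$$
For $y=0$ we have $\vartheta=\pi/2$, and (ii) follows because 4 divides $m$. Differentiating (15) gives (iii), with $|q|\le(\alpha+\beta)/\pi$.

*Property (iv).* In an active window $m\epsilon\le2\nu^3$. Also $|\vartheta-\pi/2|\le\pi|y|/(2A)$ and $\mathbf EA^{-1}=\pi/2$. So on the core (15) gives $\nabla_xV(x,y)=\nabla_xV(x,0)+O(m\epsilon)$, which is the first formula.

For the second, put $Y=A\sin(u-\psi)$. Then $\nabla Q=Y(\nabla\psi-\nabla u)$, and by (13)
$$\langle\nabla Q,\nabla\psi\rangle^2=4Y^2+O(\nu),\qquad\partial_uG=1+\tfrac14\cos mu+O(\nu).$$
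The angle $u-\psi$ is within $|Q|/|Y|$ of $\pi/2$ or $-\pi/2$ modulo $2\pi$. Hence $Y^2|\cos mu-\cos m\psi|\le m\epsilon$ whenever $|Q|\le\epsilon$. This event has probability $O(\epsilon)$. So, with error $O(\nu)$, the left side of (14) equals
$$(1+\tfrac14\cos m\psi)\,\epsilon^{-1}\mathbf E\big[4Y^2K(-Q/\epsilon)^2\big],$$
where the expectation is now taken under the uniform law on the sphere. Under that law $\mathbf E[Y^2|Q]=(1-Q^2)/2$. Thus (14) holds with
$$S(\lambda)=(1+\tfrac14\cos\lambda)\textstyle\int K^2.\qquad\square$$

**Example 4.2** (Case II). Let $\varsigma=\pm1$ with equal probabilities, and let $s$ be independent of $\varsigma$ and uniform on $[-1,3]\setminus\{1\}$. Put $\ell_j=r_j-1+\epsilon_{k_j}$, so that $w_j\le\ell_j\le2\nu$ and $\ell_j\to0$. Let $\chi_j(u)\in[0,1]$ be smooth, equal to 1 for $|u-1|\le\ell_j$ and to 0 for $|u-1|\ge2\ell_j$, with $\chi_j'=O(1/\ell_j)$.

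Off the rings put $u=s$. In layer $j$ define $u$ by
$$G(x,u):=u+\frac{\alpha+\varsigma\beta}m\,\chi(r)\chi_j(u)\sin m\psi=s.$$
Let $z(x)$ be smooth, equal to $r$ for $r\ge1/2$ and lying in $[0,1]$ elsewhere. Put $Q=\varsigma(u-z(x))$.

We have $\partial_uG=1+O(\nu^4)$ and $\nabla_xG=O(1)$. So $u$ is well defined, has conditional density $\partial_uG/4$ on $[-1,3]$, and has gradient $O(1)$. For fixed $s\ne1$ we have $u=s$ in all layers with $2\ell_j\le|s-1|$. Hence each realization involves only finitely many rings and is smooth. This proves (i).

Averaging over $\varsigma$ gives
$$V(x,y)=\frac12-\frac y4+\frac{\chi(r)\sin m\psi}{8m}\big[(\alpha+\beta)\chi_j(r-y)-(\alpha-\beta)\chi_j(r+y)\big].$$
The bracket is at most 1 in absolute value, which gives (iii). It equals $2\beta$ for $|y|\le\epsilon_{k_j}$, which gives (ii) and the first formula of (iv).

On the barrier core, $Q$ has density $1/4$ on $[-\epsilon,\epsilon]$. For $|Q|\le\epsilon$,
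$$\nabla Q=-\varsigma\big[e_r+(\alpha+\varsigma\beta)\cos(m\psi)\nabla\psi\big].$$
Thus (14) holds with
$$S(\lambda)=\tfrac14(1+\tfrac12\cos\lambda)^2\textstyle\int K^2.\qquad\square$$

### 4.4 Stationary points

Let $\gamma$ be uniform on $[-1,1]$. Define the reserve as the mixture
$$R(x)=\begin{cases}Q(x)&\text{with probability }p,\\ \gamma-\|x\|^2/8&\text{with probability }p\nu^3,\\ \gamma+2&\text{otherwise.}\end{cases}\tag{16}$$
Scenarios of the third kind give $\xi_\epsilon=0$. Hence $\|\xi_\epsilon\|=O(1/\epsilon)$ and $\mathbf E\|\xi_\epsilon\|=O(p)$. For $|y|\le1/4$,
$$U(x,y)=pV(x,y)+\tfrac12p\nu^3\big(1-y+\|x\|^2/8\big).\tag{17}$$
The function $U_\epsilon$ is continuously differentiable by dominated convergence. For $r\ne1$ and $\epsilon\le1/4$,
$$\mathbf E\xi_\epsilon(x)=\nabla U_\epsilon(x)=\mathbf E_\eta\nabla_xU(x,\epsilon\eta).\tag{18}$$
In the situation of Proposition 4.2(iv), $\xi_{\epsilon_k}(x)$ therefore satisfies (11), because scenarios of the second kind contribute only $O(p\nu^3)$ to both expressions.

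**Proposition 4.3** (Properties of the risk function). *For reserve (16):*

*(i) Assumption A holds, and $U(x,y)$ is regular in $x$ at $y=0$;*

*(ii) $\langle g,e^*\rangle\ge p\nu^3r/16$ for all $x\ne0$ and $g\in\partial U(x)$, and also for $g=\nabla U_\epsilon(x)$ when $r\ne0,1$ and $\epsilon\le1/4$;*

*(iii) $U$ is differentiable and $X^*=\{0\}$;*

*(iv) $U$ equals a constant $U_*$ on the unit circle, and $U>U_*$ for $r>1$.*

**Proof.** Assumptions A(i) and A(ii) follow from Proposition 4.2(i). Off the unit circle $\nabla_xU(x,y)$ is continuous. This gives regularity there, and by (18) also A(iii).

Let $\|x\|=1$. By Proposition 4.2(iii), all limits of $\nabla_xU(x',y)$ as $x'\to x$, $\|x'\|\ne1$, $y\to0$ lie in the segment
$$J(x)=\big\{p[\nu^3x/8+q\nabla\psi(x)]:\ |q|\le1/(2\kappa)\big\}.$$
Both endpoints are limits with $y=0$, along points of the auxiliary cores where $\cos m\psi=\pm1$. Clarke's subdifferential is the convex hull of limits of gradients, and any null set may be discarded in forming them [3, Theorem 2.5.1]. So $J(x)$ is both $\partial U(x)$ and the $x$-projection of the joint subdifferential at $(x,0)$. This is regularity. A(iii) follows from (18) and the continuity of $\nabla U_\epsilon$.

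For $r\ne0,1$ we have $\langle\nabla_xU,e^*\rangle=p[\nu^3r/8+O(\nu^4)]$, and the error term is present only on the rings. Taking limits and averages gives (ii). On the boundary of $X$ the gradient is a positive multiple of $x$, so no boundary point is stationary. Hence $X^*=\{0\}$.

Finally, in layer $j$ the oscillating term of $V(x,0)$ is at most $1/m_j\le\nu^4w_j$ in absolute value, while $r-1\ge6w_{j+1}\ge w_j$. With (17) this gives (iv). Since $m_jw_j\to\infty$, that term is $o(r-1)$, so $U$ is also differentiable on the circle. □

## 5 Cycling of the procedure

**Theorem 5.1** (Failure above the threshold). *Let a schedule satisfy Assumption S, and suppose that for some $\theta>0$*
$$\sum_{k:\ \rho_k<\theta\epsilon_k^2}\rho_k<\infty.\tag{19}$$
*This holds, for instance, if $\liminf\rho_k/\epsilon_k^2>0$. Then for every $\delta>0$ there is a one-period reserve on the disc $X=\{\|x\|\le2\}\subset\mathbb R^2$ such that:*

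*(i) $R(\cdot,\omega)$ is infinitely differentiable, Assumption A holds, and $U(x,y)$ is regular in $x$ at $y=0$;*

*(ii) the derivatives of $R$ of each order are bounded uniformly in $x$ and $\omega$, so Assumption E holds;*

*(iii) $U$ is differentiable and $X^*=\{0\}$;*

*(iv) for every $x^1\in X$ with $\|x^1\|\ge3/2$, with probability at least $1-\delta$, the set of cluster points of procedure (2) is the unit circle, and the iterates wind around it infinitely many times.*

**Theorem 5.2** (Failure without equicontinuity). *For every schedule satisfying Assumption S and every $\delta>0$, there is a one-period reserve with properties (i), (iii) and (iv) of Theorem 5.1.*

**Proof of Theorems 5.1 and 5.2.** Fix $\nu$ so small that Section 4 applies and the drift in Proposition 4.1 is at least $c_Sp\rho\nu^2/2$.

Multiplying a reserve by $\Gamma>0$ leaves $U$ and properties (i)–(iii) unchanged. Its effect on (2) is the same as replacing $\epsilon_k$ by $\epsilon_k/\Gamma$. This replacement preserves Assumption S and turns $\theta$ in (19) into $\Gamma^2\theta$. So in Theorem 5.1 we may assume $\theta\ge4\nu^{-2}$, which is Case I. For Theorem 5.2 we use Case II.

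Take reserve (16), with $p$ so small that $\mathbf E\|\xi_\epsilon\|\le1/2$. By Propositions 4.2 and 4.3, only (iv) remains to be proved.

*Step 1: the iterates stay outside the circle.* Let $\mathcal E_j$ be the event that $\|x^{k_j}\|\ge r_j$ and $\|x^k\|<r_{j+1}$ for some $k_j<k\le k_{j+1}$. We claim that for all sufficiently large $j\ge j_0$
$$\mathbf P(\mathcal E_j)\le k_{j+1}\exp(-cw_j/H_j),\tag{20}$$
where neither $c>0$ nor the meaning of "sufficiently large" depends on $j_0$ or $p$.

Let the window be active, and use the function $Z$ of Proposition 4.1 with $m=m_j$. For $l$ in the window, put $D_k=Z(x^{k+1})-Z(x^k)$ and $\pi_k=p\rho_k$ as long as $k<k_{j+1}$ and $x^l,\dots,x^k$ all lie in the barrier core of layer $j$. Otherwise put $D_k=\pi_k=0$. The projection does not act at these steps, and $\nabla Z=O(1)$. Hence
$$|D_k|=O(H_j),\qquad\mathbf E_kD_k^2=O(H_j\pi_k),\qquad\mathbf E_kD_k\ge c_S\nu^2\pi_k/2.$$
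On $\mathcal E_j$ the trajectory crosses this core, of width $w_j$, from outside to inside. Both the lengths of the updates and $|Z-r|$ are $O(H_j)=o(w_j)$. So for some $l$ a partial sum of $D_l,D_{l+1},\dots$ falls below $-w_j/2$. Proposition 2.1 and summation over $l$ give (20).

Let the window be idle. Within it, put $D_k=\rho_k-\|x^{k+1}-x^k\|$ and $\pi_k=\rho_k$. Then $|D_k|=O(H_j)$, $\mathbf E_kD_k^2=O(H_j\pi_k)$ and $\mathbf E_kD_k\ge\pi_k/2$. On $\mathcal E_j$ the length of the path exceeds $6w_j+\tau_j$, so a partial sum falls below $-6w_j$. Again (20) follows.

By (12) the right-hand sides of (20) are summable. Choose $j_0$ so large that (13) and (20) hold for $j\ge j_0$ and $\sum_{j\ge j_0}\mathbf P(\mathcal E_j)\le\delta/2$. Then decrease $p$ so that $2pk_{j_0}\le\delta/2$. With probability at least $1-\delta/2$, all scenarios before iteration $k_{j_0}$ are of the third kind, and then $\|x^{k_{j_0}}\|=\|x^1\|\ge r_{j_0}$. By induction on $j$, with probability at least $1-\delta$ we have $\|x^k\|>1$ for all $k$. We work on this event.

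*Step 2: the iterates approach the circle.* For $d>0$ put $Y_d=\{x\in X:r\ge1,\ U(x)\ge U_*+d\}$. This compact set avoids the unit circle, so $U$ is smooth near it. By (18) and Proposition 4.3(ii), $\nabla U_\epsilon\to\nabla U$ uniformly on $Y_d$, and $\|\nabla U\|$ is bounded away from zero there. Projection onto $X$ does not increase $U$, because $U$ is an increasing function of $r$ for $r\ge3/2$.

Taylor's formula and (5) now give $c'>0$ such that, for large $k$ and $x^k\in Y_d$,
$$\mathbf E_kU(x^{k+1})-U(x^k)\le-c'\rho_k.$$
By Corollary 2.1, a.s., for large $l$ and $x^l,\dots,x^{N-1}\in Y_d$,
$$U(x^N)-U(x^l)\le d/2-c'\tau(l,N)/2.$$
So the trajectory is outside $Y_d$ infinitely often. After any sufficiently late entry into $Y_d$ it stays below the level $U_*+2d$. Thus $U(x^k)\to U_*$, and $\|x^k\|\to1$ by Proposition 4.3(iv).

*Step 3: the iterates rotate.* For large $k$, let $D_k$ be the increment of $\varphi-\ln r$ along the segment from $x^k$ to $x^{k+1}$ if $1<\|x^k\|<3/2$. Otherwise put $D_k=0$. The gradient of $\varphi-\ln r$ is $-e^*/r$. By Proposition 4.3(ii), eventually
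$$\mathbf E_kD_k\ge\rho_k\big(p\nu^3/16-O(h_k)\big)\ge\rho_k\,p\nu^3/32.$$
By Corollary 2.1 the accumulated polar angle tends to $+\infty$. Since the updates tend to zero, every point of the circle is a cluster point. □

Theorem 5.2 applies, for example, to $\rho_k=1/k$ with $\epsilon_k=k'^{-1/4}$, where $k'$ is the first iteration of the current block in the procedure of [7]. This schedule satisfies (3) and Assumption S. The approximations $U_\epsilon$ are continuously differentiable, converge uniformly, and satisfy A(iii) and (5). So all hypotheses of [7, Theorem 6.1] hold, yet with probability at least $1-\delta$ no cluster point is stationary. Theorem 3.1 restores its conclusions (a) and (b) for ruin probabilities under Assumptions A, E and S.

Call a schedule *admissible* if it satisfies Assumption S and procedure (2) converges for all problems satisfying Assumptions A and E.

**Corollary 5.1** (Exact threshold). *Let a schedule satisfy Assumption S, and let $\rho_k/\epsilon_k^2$ have a limit in $[0,\infty]$. The schedule is admissible if and only if this limit is zero. In particular, $\rho_k=k^{-a}$, $\epsilon_k=k^{-b}$ with $0<b<a\le1$ is admissible if and only if $b<a/2$.*

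**Proof.** Combine Theorems 3.1 and 5.1. The power schedules satisfy Assumption S with $\sigma=a-b$. □

**Corollary 5.2** (Fastest removal of smoothing). *A positive nonincreasing sequence $\epsilon_k\to0$ is part of some admissible schedule if and only if $\sum\epsilon_k^2=\infty$.*

**Proof.** If $\sum\epsilon_k^2<\infty$, then (19) holds with $\theta=1$ for every choice of steps, and Theorem 5.1 applies.

Otherwise put $s_k=\sum_{i\le k}\epsilon_i^2$ and $\rho_k=\epsilon_k^2/s_k$. These steps are nonincreasing, $\rho_k\le1/k$, and $\sum\rho_k=\infty$ by the Abel–Dini theorem. Moreover $h_k=(\rho_k/s_k)^{1/2}\le\rho_k^{1/2}/\epsilon_1$, so Assumption S holds. Since $\rho_k/\epsilon_k^2=1/s_k\to0$, Theorem 3.1 applies. □

## Concluding remarks

Smoothing over the capital produces quasigradients that are rare and large. Their noise can average to zero and still change the direction in which the procedure moves. Consistency of the smoothed gradients does not prevent this, because the displaced direction may remain inside Clarke's subdifferential. For reserves with equicontinuous gradients, it is prevented when the length $\rho_k/\epsilon_k$ of an update is small compared with the smoothing scale $\epsilon_k$.

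Several questions remain open. Schedules for which $\rho_k/\epsilon_k^2$ oscillates so that neither (6) nor (19) holds are not classified here. The examples depend on the schedule and are nonlinear in $x$, so reserves affine in the decision may tolerate a faster removal of smoothing. Finally, Theorem 3.1 uses the monotonicity of $\mathcal F$, and we have not extended it to the partial expected profit and the expected shortfall treated in [7].

## References

[1] Andrieu L., Cohen G. and Vázquez-Abad F.J. (2007), Stochastic programming with probability constraints, arXiv:0708.0281.

[2] Büttiker M. (1987), Transport as a consequence of state-dependent diffusion, *Z. Phys. B*, Vol. 68, pp. 161-167.

[3] Clarke F.H. (1983), *Optimization and Nonsmooth Analysis*, Wiley.

[4] Daniilidis A. and Drusvyatskiy D. (2020), Pathological subgradient dynamics, *SIAM J. Optim.*, Vol. 30; arXiv:1910.13604.

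[5] Davis D. and Drusvyatskiy D. (2019), Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.*, Vol. 29, pp. 207-239.

[6] Davis D., Drusvyatskiy D., Kakade S. and Lee J.D. (2020), Stochastic subgradient method converges on tame functions, *Found. Comput. Math.*, Vol. 20, pp. 119-154.

[7] Ermoliev Y. and Norkin V. (2003), Risk and extended expected utility functions: optimization approaches, *Interim Report IR-03-033*, IIASA, Laxenburg, Austria.

[8] Ermoliev Y.M., Norkin V.I. and Wets R.J-B. (1995), The minimization of semicontinuous functions: mollifier subgradients, *SIAM J. Control Optim.*, Vol. 33, pp. 149-167.

[9] Kushner H.J. and Yin G.G. (2003), *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed., Springer.

[10] Landauer R. (1988), Motion out of noisy states, *J. Stat. Phys.*, Vol. 53, pp. 233-248.

[11] Li J. (2026), Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions, arXiv:2610.11298.

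[12] Li S. and Hu J. (2026), Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance, arXiv:2610.07777.

[13] Nurminski E.A. (1979), *Numerical Methods for Solving Deterministic and Stochastic Minimax Problems*, Kiev, Naukova Dumka.

[14] Ríos-Zertuche R. (2022), Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions, *Math. Oper. Res.*, Vol. 47.

[15] Wagner D., Khajwal B. and Ong C.-H.L. (2024), Diagonalisation SGD: fast and convergent SGD for non-differentiable models via reparameterisation and smoothing, *Proc. AISTATS*; arXiv:2402.11752.
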